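\documentclass[review,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bF}{\mathbf F}
\newcommand{\bK}{\mathbf K}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\ue}{\mathbf e}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ex}{\mathbb E}

\begin{document}

\begin{frontmatter}

\title{Global Error Bounds for an Extended Kalman Filter with Clipping and
Covariance Inflation on Feasible Trajectories of a Nine-Compartment
Epidemic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

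\begin{abstract}
A filter that tracks an epidemic must be able to recover from a poor initial
guess and from large reporting errors. Melhani et al.\ recently stated a
mean-square error bound for the Extended Kalman Filter (EKF) on a
nine-compartment model observed through hospitalizations, fatalities and
vaccinations. Their bound requires a small initial error, small noise, and an
observability condition that is checked numerically. This paper removes all
three requirements for the same filter with two modifications. The
linearization point is clipped to a fixed box, and the process covariance is
inflated in the directions of the two infection flows whenever an innovation
statistic exceeds a threshold.

There are three results. First, suppose that the Euler step preserves
positivity and that the true state stays feasible. Then, for every
positive-definite nominal tuning and all sufficiently large inflation, the
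error is exponentially bounded, pathwise and in mean square, for every initial
estimate and every noise level. The steady-state bound is proportional to the
second moments of the noise, plus a term proportional to the threshold. That
term is absent for thresholds below a fixed multiple of the squared
population size. Second, constant inflation gives the same bound for strongly
detectable systems with linear output under a small-gain condition. Third, two
counterexamples delimit the result. Without inflation, some tunings make the
filter converge to an epidemic that does not exist. With untruncated Gaussian
process noise and a transmission rate bounded away from zero, the mean-square
error of every one-step predictor diverges. All proofs are analytical; the
constants are not evaluated numerically.
\end{abstract}

\end{frontmatter}

%%=============================================================
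\section{Introduction}
%%=============================================================

\subsection{Motivation and Context}

Surveillance systems report few of the quantities that determine the course of
an outbreak. Melhani et al.~\cite{source} use an EKF to reconstruct the nine
states of the two-strain model of~\cite{companion} from three reported
series. Their main result~\cite[Theorem~2]{source} bounds the prediction
error $\xi_k$ in the form
\begin{equation}
\Ex|\xi_k|^2\le \Gamma\,\vartheta^k\,\Ex|\xi_0|^2+\mathrm{const},
\qquad 0<\vartheta<1,
\label{eq:old}
\end{equation}
provided that the initial error and the noise covariances lie below
unspecified thresholds. The proof rests on a uniform lower bound for an
observability Gramian, which is evaluated numerically near one trajectory. It
also assumes an active epidemic and an active vaccination campaign.

The initial error is unknown in practice, outbreaks die out, and campaigns
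stop. We therefore ask for a bound of the form~\eqref{eq:old} that holds from
every initial estimate and for every admissible input.

\subsection{Limitations of Existing Convergence Results}

The results closest to this question fall into three groups
(Table~\ref{tab:comparison}).

\emph{First}, the classical discrete-time theory
\cite{song,reif} needs a small initial error or a weak nonlinearity. The
analysis of the projected EKF in~\cite{ozbek} is also local. The
continuous-time estimates of~\cite{njiasse}, which are motivated by epidemic
models, assume small noise and almost linear coefficients.

\emph{Second}, bounds without a restriction on the initial error are known
under contraction hypotheses. Del Moral, Kurtzmann and Tugaut~\cite{delmoral}
treat stable, fully observed signals, and Karvonen et al.~\cite{karvonen}
assume contractive error dynamics. Dash and Dey~\cite{dash} place the process
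covariance along the reaction directions of a chemical network, much as we do
for infections, but they assume that the one-step map is a contraction. The
map of a growing epidemic is not.

\emph{Third}, the high-gain EKF~\cite{deza} and its innovation-driven
version~\cite{boizot} converge globally. They are the nearest relatives of our
result. They apply to continuous-time dynamics in an observability normal
form. Here the sampling step is fixed, and the model is unobservable for some
admissible inputs.

\begin{table}[htbp]
\centering
\caption{Representative stability results for extended Kalman filters.}
\label{tab:comparison}
\small
\begin{tabular}{llll}
\toprule
\textbf{Reference} & \textbf{Dynamics} & \textbf{Initial error}
 & \textbf{Main hypotheses}\\
\midrule
Reif et al.~\cite{reif} & discrete & small & Riccati bounds, small noise\\
Melhani et al.~\cite{source} & discrete & small & Gramian bound, small noise\\
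Karvonen et al.~\cite{karvonen} & both & arbitrary & contractive error dynamics\\
High-gain EKF~\cite{deza,boizot} & continuous & arbitrary & observability normal form\\
\textbf{This work} & discrete & arbitrary & feasible state, clipping, inflation\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Origin of the ingredients.}
Adding fictitious process noise along an input matrix is the loop transfer
recovery device of Doyle and Stein~\cite{doyle}. For linear systems, the
infinite-variance limit is an unknown-input filter~\cite{bitmead}.
Innovation-dependent inflation appears in~\cite{boutayeb,boizot,tong}, and
clipping is customary in high-gain design. Treating the incidence as an
unknown input is a known way to build epidemic observers~\cite{cunniffe}; see
\cite{niazi} for another observer design. One can also obtain global stability
by linearizing about a separate global observer~\cite{xkf}. Our filter uses no
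such observer. To our knowledge, what is new is the proof that these devices
make the fixed-step EKF globally stable while it linearizes about its own
clipped estimate.

\subsection{Contributions of This Work}

\emph{Scope note.} The global bounds concern the modified filter, and for the
epidemic model they assume the step-size and feasibility hypotheses (H1) and
(H2) below. No simulations are reported.

\begin{itemize}
\item \textbf{Detectability.} Up to a decaying transient, the outputs determine
the state two steps earlier, whatever the infection and vaccination flows are
(Lemma~\ref{lem:detect}). This replaces the observability hypothesis.
\item \textbf{Convergence theorem.} With enough inflation at alarms, the error
is exponentially bounded for every initial estimate and every noise level
(Theorem~\ref{thm:main}). The constants do not deteriorate as the inflation
grows. For small bounded disturbances neither modification acts, so the
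unmodified filter satisfies a local bound without any observability assumption
(Corollary~\ref{cor:local}).
\item \textbf{A general class.} For constant inflation, the argument extends
to strongly detectable systems under a small-gain condition
(Theorem~\ref{thm:general}).
\item \textbf{Obstructions.} Neither the inflation nor the feasibility
hypothesis can be deleted from Theorem~\ref{thm:main}
(Propositions~\ref{prop:ghost} and~\ref{prop:gauss}).
\end{itemize}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:detect} proves
detectability. Section~\ref{sec:ekf} defines the filter and proves both
theorems. Section~\ref{sec:results} treats the calibrated model and states the
obstructions, whose proofs are in the appendices.

%%=============================================================
\section{Mathematical Model}
\label{sec:model}
%%=============================================================

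\subsection{Compartmental Structure}

The state is $x=(S,E,V,\cI^\top,H,R,F)^\top\in\mathbb R^9$. Its entries are
the susceptible, exposed, vaccinated, infectious, hospitalized, recovered and
deceased populations. The vector $\cI=(I_1,I_2,P)^\top$ collects the two
strains and the super-spreaders. We use the Euler model of~\cite{source} with
the sampling period absorbed into the rates, and we write $a_k$ for the
vaccination rate (called $w_1$ there). Put
\[
\chi=\begin{bmatrix}1\\c_2\\c_P\end{bmatrix},\qquad
\rho=\begin{bmatrix}\rho_1\\1-\rho_1-\rho_2\\\rho_2\end{bmatrix},\qquad
M=\begin{bmatrix}1-\alpha_1&0&0\\m&1-\alpha_2&0\\0&0&1-\alpha_P\end{bmatrix},
\qquad J=\chi^\top\cI,
\]
where $\alpha_1=\gamma_a+\gamma_i+\delta_i+m+r_1+\mu$,
$\alpha_2=\gamma_a+\gamma_i+\delta_i+r_2+\mu$ and
$\alpha_P=\gamma_a+\gamma_i+\delta_p+\mu$. With
$\alpha_H=\gamma_r+\delta_h+\mu$ and $\one=(1,1,1)^\top$, the one-step map
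$x^+=\varphi_k(x)$ is
\begin{equation}
\begin{aligned}
S^+&=(1-\mu-a_k)S+\Lambda+\psi V+\delta_wR-\beta_kSJ/N,\\
E^+&=(1-\mu-\kappa)E+\beta_kSJ/N+(1-\sigma)\beta_kVJ/N,\\
V^+&=(1-\mu-\psi)V+a_kS-(1-\sigma)\beta_kVJ/N,\\
\cI^+&=M\cI+\kappa\rho E,\\
H^+&=(1-\alpha_H)H+\gamma_a\one^\top\cI,\\
R^+&=(1-\mu-\delta_w)R+\gamma_i\one^\top\cI+r_1I_1+r_2I_2+\gamma_rH,\\
F^+&=F+\delta_i(I_1+I_2)+\delta_pP+\delta_hH.
\end{aligned}
\label{eq:model}
\end{equation}
We also write $\bar\chi=\chi^\top\rho$, $\chi_{\max}=\max_i\chi_i$ and
$\underline\alpha=\min\{\alpha_1-m,\alpha_2,\alpha_P\}$.

\subsection{State-Space Formulation}

The plant is
\begin{equation}
x_{k+1}=\varphi_k(x_k)+w_k,\qquad y_k=Cx_k+v_k,\qquad Cx=(H,F,V)^\top.
\label{eq:plant}
\end{equation}
Let $\ue_S,\ue_E,\dots$ be the coordinate vectors. Set $b_S=\ue_E-\ue_S$,
$b_V=\ue_E-\ue_V$ and $B=[\,b_S\ \ b_V\,]$. Then
\begin{equation}
\varphi_k(x)=Ax+\Lambda\ue_S+Bg_k(x),\qquad
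g_k(x)=\begin{bmatrix}\beta_kSJ/N+a_kS\\(1-\sigma)\beta_kVJ/N-a_kS\end{bmatrix},
\label{eq:lure}
\end{equation}
where $A$ is the constant matrix of~\eqref{eq:model} at $\beta_k=a_k=0$. Thus
every nonlinear or time-varying term enters through $B$. We make two
hypotheses.

\begin{enumerate}
\item[(H1)] \emph{Positivity of the Euler step.} The parameters and the entries
of $\rho$ are nonnegative, $\sigma\le1$, and $\mu,\kappa,\gamma_a>0$. The
inputs satisfy $0\le\beta_k\le\beta_{\max}$ and $0\le a_k\le a_{\max}$. Each of
the outflow fractions
\[
\alpha_1,\ \ \alpha_2,\ \ \alpha_P,\ \ \alpha_H,\ \ \mu+\kappa,\ \ \mu+\delta_w,\ \
\mu+a_{\max}+\chi_{\max}\beta_{\max},\ \
\mu+\psi+(1-\sigma)\chi_{\max}\beta_{\max}
\]
is at most $1$.
\item[(H2)] \emph{Feasibility.} For all $k$, the true state satisfies
$S_k,V_k\in[0,N]$ and $J_k\in[0,\chi_{\max}N]$.
\end{enumerate}

Hypothesis (H2) holds if $x_k$ stays in the set $\mathcal X$ of nonnegative
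states with at most $N$ living individuals. When $\Lambda\le\mu N$, this set is
invariant under $\varphi_k$ by (H1). It is also invariant under the underlying
differential equation~\cite[Proposition~2.4]{companion}. Nothing else is
assumed about $w_k$ and $v_k$. They may be biased or correlated, and $w_k$ may
contain discretization and parameter errors.

%%=============================================================
\section{Detectability Analysis}
\label{sec:detect}
%%=============================================================

\subsection{Discounted Norms}

Superscripts denote components, and $|\cdot|$ is the Euclidean norm. For a
sequence $f$ and $0<\lambda<1$, let
\[
\|f\|_{\lambda,k}^2=\sum_{j=0}^k\lambda^{k-j}|f_j|^2 .
\]
We use three elementary facts.
\begin{enumerate}
\item[(N1)] $|f_k|\le\|f\|_{\lambda,k}$ and
$\|f\|_{\lambda,k-1}\le\lambda^{-1/2}\|f\|_{\lambda,k}$.
\item[(N2)] If $|f_0|\le h_0$ and $|f_j|\le s|f_{j-1}|+h_j$ with
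$0\le s<\sqrt\lambda$, then
$\|f\|_{\lambda,k}\le(1-s/\sqrt\lambda)^{-1}\|h\|_{\lambda,k}$.
\item[(N3)] If $\lambda<\vartheta<1$, then
$\sum_{j\le k}\vartheta^{k-j}\|f\|_{\lambda,j}^2
\le(1-\lambda/\vartheta)^{-1}\|f\|_{\vartheta,k}^2$.
\end{enumerate}
Fact (N2) follows from (N1) and the triangle inequality. Fact (N3) follows by
exchanging the two sums.

The notations $f\lesssim h$ and $f=O(h)$ hide a constant that depends only on
the parameters in (H1) and on the design data
$\bQ,\bR,\bP_0,\lambda,\varepsilon$ of Section~\ref{sec:ekf}. The constant never
depends on $N$, $\Lambda$, the time, the input sequences, the disturbances, the
inflation, or the alarm threshold.

\subsection{Main Detectability Result}

Consider sequences that satisfy
\begin{equation}
z_{j+1}=Az_j+B\omega_j+\tilde w_j\qquad(0\le j<k),
\label{eq:z}
\end{equation}
with arbitrary inputs $\omega_j$, and put
\begin{equation}
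p_0=|z_0|,\qquad p_j=|\tilde w_{j-1}|+|Cz_j|\quad(1\le j\le k).
\label{eq:p}
\end{equation}

\begin{lemma}[Detectability with unknown flows]
\label{lem:detect}
Under (H1), every solution of~\eqref{eq:z} satisfies
\begin{enumerate}
\item[(a)] $|z_k^{\cI}-\rho\,\one^\top z_k^{\cI}|\lesssim\|p\|_{\lambda,k}$
for each fixed $\lambda\in((1-\underline\alpha)^2,1)$;
\item[(b)] $|z_{k-2}|\lesssim\|p\|_{1-\mu,k}$ if $k\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (total infectious count).}
The components $z_j^H,z_j^F,z_j^V$ are bounded by $p_j$. Let
$t_j=\one^\top z_j^{\cI}$. The $H$-equation reads
$\gamma_at_j=z_{j+1}^H-(1-\alpha_H)z_j^H-\tilde w_j^H$. Hence
$|t_j|\lesssim p_j+p_{j+1}$ for $j<k$.

\emph{Step 2 (strain composition).}
Let $\Pi=\Id-\rho\one^\top$ and $\zeta_j=\Pi z_j^{\cI}$. Since
$\one^\top\rho=1$, we have $\Pi\rho=0$ and $\one^\top\zeta_j=0$. The exposed
compartment therefore drops out:
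\[
\zeta_{j+1}=\Pi M\zeta_j+\Pi\bigl(M\rho\,t_j+\tilde w_j^{\cI}\bigr).
\]
On vectors with zero sum, $\Pi M$ agrees with
\[
M_*=M+\rho\bigl((1-\underline\alpha)\one^\top-\one^\top M\bigr).
\]
The matrix $M$ is nonnegative with column sums at most $1-\underline\alpha$.
So $M_*$ is nonnegative with all column sums equal to $1-\underline\alpha$. In
the $\ell^1$ norm this gives
$|\zeta_{j+1}|_1\le(1-\underline\alpha)|\zeta_j|_1+O(p_j+p_{j+1})$. By (N1) and
(N2), $\|\zeta\|_{\lambda,k}\lesssim\|p\|_{\lambda,k}$, which proves (a).

\emph{Step 3 (remaining compartments).}
Take $\lambda=1-\mu$, which is admissible because
$0<\mu<\underline\alpha\le1$. Steps 1 and 2 give
$\|z^{\cI}\|_{\lambda,k-1}\lesssim\|p\|_{\lambda,k}$. Summing the three
infectious equations gives
\[
\kappa z_j^E=t_{j+1}-\one^\top Mz_j^{\cI}-\one^\top\tilde w_j^{\cI},
\]
so $\|z^E\|_{\lambda,k-2}\lesssim\|p\|_{\lambda,k}$. The $R$-equation has a
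coefficient in $[0,1-\mu]$ and is driven by $z^{\cI}$, $z^H$ and $\tilde w$.
Since $1-\mu<\sqrt\lambda$, (N2) gives the same bound for $z^R$. Finally, the
inputs $\omega_j$ cancel in $Z=z^S+z^E+z^V$:
\[
Z_{j+1}=(1-\mu)Z_j-\kappa z_j^E+\delta_wz_j^R+O(p_{j+1}).
\]
By (N2) the same bound holds for $Z$, and hence for $z^S=Z-z^E-z^V$. Now (b)
follows from (N1).
\end{proof}

\begin{remark}[Symmetric kinetics]
The equalities $\delta_i=\delta_p$ and $r_1=r_2$ cause the rank deficiency
studied in~\cite{source}. They play no role here, because an error in the
strain composition decays whether or not the outputs reveal it.
\end{remark}

%%=============================================================
\section{EKF Design and Convergence Analysis}
\label{sec:ekf}
%%=============================================================

Fix any positive-definite matrices $\bQ,\bR,\bP_0$. They need not be the true
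covariances. Fix also a discount factor $\lambda$ and a margin $\varepsilon$
with
\begin{equation}
(1-\underline\alpha)^2<\lambda<1,\qquad \varepsilon>0,\qquad
(1+\varepsilon)\kappa<1 .
\label{eq:design}
\end{equation}
Such values exist under (H1). The filter starts from $\bP_{0|-1}=\bP_0$ and an
arbitrary $\hat x_{0|-1}\in\mathbb R^9$.

\subsection{Measurement Update}

This step is the usual one:
\begin{equation}
\begin{gathered}
\nu_k=y_k-C\hat x_{k|k-1},\qquad \bS_k=C\bP_{k|k-1}C^\top+\bR,\qquad
\bK_k=\bP_{k|k-1}C^\top\bS_k^{-1},\\
\hat x_{k|k}=\hat x_{k|k-1}+\bK_k\nu_k,\qquad
\bP_{k|k}=(\Id-\bK_kC)\bP_{k|k-1}.
\end{gathered}
\label{eq:update}
\end{equation}
We also record the alarm statistic
$\cA_k=\lambda\cA_{k-1}+\nu_k^\top\bR^{-1}\nu_k$, with $\cA_{-1}=0$.

\subsection{Time Update}

Let $(\bar S_k,\bar V_k,\bar J_k)$ be the point of the box
\[
[-\varepsilon N,(1+\varepsilon)N]^2\times
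[-\varepsilon N,(\chi_{\max}+\varepsilon)N]
\]
nearest to $(\hat S_{k|k},\hat V_{k|k},\hat J_{k|k})$. In $\varphi_k$, replace
$SJ$ by its tangent plane $\bar S_kJ+\bar J_kS-\bar S_k\bar J_k$, and do the
same for $VJ$. This gives an affine map $\ell_k$. Its matrix has the form
$\bF_k=A+BG_k$, and $\|\bF_k\|\lesssim1$. Set
\begin{equation}
\begin{gathered}
\hat x_{k+1|k}=\ell_k(\hat x_{k|k}),\qquad
\bP_{k+1|k}=\bF_k\bP_{k|k}\bF_k^\top+\bQ+B\Theta_kB^\top,\\
\Theta_k=\operatorname{diag}\bigl(q_k,\ \max\{q_k,q_{k-1}\}\bigr),
\end{gathered}
\label{eq:predict}
\end{equation}
where $q_k\ge0$ and $q_{-1}=0$. If the estimate lies in the box and
$\Theta_k=0$, this is exactly the time update of~\cite{source}.

For a level $q>0$ and a threshold $\tau\ge0$, the inflation rule is
\begin{equation}
q_k\ge q\quad\text{whenever}\quad\cA_{k+1}>\tau .
\label{eq:rule}
\end{equation}
At all other times $q_k$ is free and may be zero. The rule is causal: the
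innovation $\nu_{k+1}$ does not depend on $q_k$, so $\bP_{k+1|k}$ can be formed
after $y_{k+1}$ arrives. A constant $q_k\ge q$ satisfies~\eqref{eq:rule} with
$\tau=0$ and needs no alarm.

\subsection{Linearization Remainder}

Let $\xi_k=x_k-\hat x_{k|k-1}$, $e_k=x_k-\hat x_{k|k}$ and
$e_k^J=\chi^\top e_k^{\cI}$. The bilinear identity of~\cite[Lemma~2]{source}
gives
\begin{equation}
x_{k+1}=\ell_k(x_k)+B\phi_k+w_k,\qquad
\xi_{k+1}=\bF_ke_k+B\phi_k+w_k,
\label{eq:error}
\end{equation}
with
\[
\phi_k=\begin{bmatrix}\phi_k^S\\\phi_k^V\end{bmatrix}
=\frac{\beta_k}{N}(J_k-\bar J_k)
\begin{bmatrix}S_k-\bar S_k\\(1-\sigma)(V_k-\bar V_k)\end{bmatrix}.
\]
By (H2) the true values lie in the box, so clipping does not increase any of
the three errors. Moreover $|S_k-\bar S_k|$ and $|V_k-\bar V_k|$ are at most
$(1+\varepsilon)N$. Therefore
\begin{equation}
|\phi_k^S|,\ |\phi_k^V|\le(1+\varepsilon)\beta_{\max}|e_k^J|,
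\qquad
|\phi_k|\le\beta_{\max}|e_k^J|\,|e_k|/N .
\label{eq:rem}
\end{equation}

\subsection{Convergence of the Estimation Error}

Define the normalized innovations and disturbances by
\[
n_j=\bS_j^{-1/2}\nu_j,\qquad
d_0=(\bP_0^{-1/2}\xi_0,\ \bR^{-1/2}v_0),\qquad
d_j=(\bQ^{-1/2}w_{j-1},\ \bR^{-1/2}v_j)\quad(j\ge1).
\]
The proof closes a loop between two inequalities. One bounds the innovations
by the disturbances and the remainders, and inflation makes the weight of the
remainders small. The other bounds the errors and remainders by the
disturbances and innovations, with a constant that is independent of the
inflation. Every argument is pathwise. Lemmas~\ref{lem:energy}
and~\ref{lem:smooth} use only the Kalman recursion and~\eqref{eq:error}, and
they hold in any dimension for any $\Theta_j\succeq0$.

\subsubsection*{Bounding the innovations}

The first lemma is a discounted form of the energy identity for least-squares
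estimators; compare~\cite{hassibi}.

\begin{lemma}[Energy inequality]
\label{lem:energy}
Let $q>0$, and let $\mathcal U$ be the set of times $j$ at which
$\Theta_j\succeq q\,\Id$ fails. Then, uniformly in $0<\vartheta<1$,
\[
\|n\|_{\vartheta,k}^2\lesssim\|d\|_{\vartheta,k}^2
+(1-\vartheta)\|e\|_{\vartheta,k-1}^2+\frac1q\|\phi\|_{\vartheta,k-1}^2
+\sum_{j\in\mathcal U,\ j<k}\vartheta^{k-1-j}|\phi_j|^2 .
\]
\end{lemma}

\begin{proof}
Let $W_j=e_j^\top\bP_{j|j}^{-1}e_j$. Completing the square in the measurement
update gives
\[
W_j+|n_j|^2=\xi_j^\top\bP_{j|j-1}^{-1}\xi_j+v_j^\top\bR^{-1}v_j .
\]
Suppose $j\notin\mathcal U$, and put
$Y=[\,\bF_j\bP_{j|j}^{1/2}\ \ \bQ^{1/2}\ \ \sqrt q\,B\,]$. Then
$YY^\top\preceq\bP_{j+1|j}$, so $Y^\top\bP_{j+1|j}^{-1}Y\preceq\Id$.
By~\eqref{eq:error}, $\xi_{j+1}$ is the image under $Y$ of
$(\bP_{j|j}^{-1/2}e_j,\ \bQ^{-1/2}w_j,\ \phi_j/\sqrt q)$. Hence
\[
\xi_{j+1}^\top\bP_{j+1|j}^{-1}\xi_{j+1}\le
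W_j+|\bQ^{-1/2}w_j|^2+|\phi_j|^2/q .
\]
If $j\in\mathcal U$, omitting the third block of $Y$ gives the bound
$W_j+|\bQ^{-1/2}(w_j+B\phi_j)|^2$. Thus, for all $j\ge0$,
\[
W_j-W_{j-1}+|n_j|^2\le2|d_j|^2+\pi_{j-1}.
\]
Here $W_{-1}=\pi_{-1}=0$, and $\pi_j$ equals $|\phi_j|^2/q$ outside
$\mathcal U$ and $2|\bQ^{-1/2}B\phi_j|^2$ on $\mathcal U$. Multiply by
$\vartheta^{k-j}$, sum over $j\le k$, and use
\[
\sum_{j\le k}\vartheta^{k-j}(W_j-W_{j-1})
=W_k-(1-\vartheta)\sum_{j<k}\vartheta^{k-1-j}W_j .
\]
It remains to note that $0\le W_j\lesssim|e_j|^2$. Indeed
$\bP_{j|j}^{-1}=\bP_{j|j-1}^{-1}+C^\top\bR^{-1}C$, and $\bP_{j|j-1}$ either
equals $\bP_0$ or dominates $\bQ$.
\end{proof}

\subsubsection*{Bounding the error}

The next lemma compares the true trajectory with the smoothed one. It takes
the place of the upper Riccati bound required in~\cite{reif,source}.

\begin{lemma}[Smoother representation]
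\label{lem:smooth}
For each $k$ there are sequences $z_j,\tilde w_j,\hat\omega_j,h_j$, depending
on $k$, such that $z_k=e_k$ and, for $0\le j<k$,
\begin{align}
z_{j+1}&=\bF_jz_j+B(\phi_j-\hat\omega_j)+\tilde w_j,
\label{eq:zs}\\
\hat\omega_j&=\Theta_j\sum_{i=j+1}^k
\bigl(C\bF_{i-1}\cdots\bF_{j+1}B\bigr)^\top h_i ,
\label{eq:adjoint}
\end{align}
where an empty product is the identity. The numbers~\eqref{eq:p} satisfy,
uniformly in $0<\theta<1$,
\begin{equation}
\|p\|_{\theta,k}\lesssim\|d\|_{\theta,k}+\|n\|_{\theta,k}.
\label{eq:pbound}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (an auxiliary linear model).}
Fix one realization, and regard the resulting $\hat x_{0|-1}$, $\ell_j$ and
$\Theta_j$ as constants. Consider the model
\[
x_0'=\hat x_{0|-1}+\xi_0',\qquad
x_{j+1}'=\ell_j(x_j')+B\Theta_j^{1/2}s_j'+w_j',\qquad y_j'=Cx_j'+v_j' .
\]
Define $d_j'$ from $\xi_0',w',v'$ as above, and let
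$u'=(d_0',\dots,d_k',s_0',\dots,s_{k-1}')$ be standard Gaussian. The Kalman
filter of this model is our recursion with its coefficients frozen.

The stacked outputs have the form $y'=y^\circ+\mathcal Ou'$. The normalized
innovations are $n'=\mathcal W(y'-y^\circ)$, where $\mathcal W$ is invertible
and block lower triangular. They are white with unit
covariance~\cite{anderson}, so $U=\mathcal W\mathcal O$ satisfies
$UU^\top=\Id$. Consequently $\Ex[u'\mid y']=U^\top n'$. By linearity, the
trajectory generated by $U^\top n'$ reproduces the outputs $y'$ and ends at
the filtered estimate. These are affine identities in $y'$, and $y'$ has full
support because $\bR\succ0$. They therefore hold for every output sequence.

\emph{Step 2 (the representation).}
Apply these identities to the actual outputs. Write
$U^\top n=(\hat d,\hat s)$, and let $\hat\xi_0,\hat w_j,\hat v_j$ be the
corresponding disturbances and $x_j^{\mathrm s}$ the corresponding trajectory.
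Put
\[
z_j=x_j-x_j^{\mathrm s},\qquad \tilde w_j=w_j-\hat w_j,\qquad
\hat\omega_j=\Theta_j^{1/2}\hat s_j .
\]
Then $z_k=e_k$, and~\eqref{eq:zs} follows from~\eqref{eq:error}. With
$h=\mathcal W^\top n$ we have $U^\top n=\mathcal O^\top h$. The $s_j$-block of
this identity gives~\eqref{eq:adjoint}.

\emph{Step 3 (the residuals).}
Since $z_0=\xi_0-\hat\xi_0$ and $Cz_j=\hat v_j-v_j$, we have
$p_j\lesssim|d_j|+|\hat d_j|$. The variable $d_j'$ does not affect any
innovation before time $j$. Hence $(\hat d_j)_{j\ge i}$ is the image of
$(n_j)_{j\ge i}$ under a submatrix of $U^\top$, which has norm at most $1$. So
\[
\sum_{j=i}^k|\hat d_j|^2\le\sum_{j=i}^k|n_j|^2\qquad(0\le i\le k).
\]
The weights $\theta^{k-j}$ increase with $j$, so a discounted sum is a
nonnegative combination of these tail sums. Therefore
$\|\hat d\|_{\theta,k}\le\|n\|_{\theta,k}$, which proves~\eqref{eq:pbound}.
\end{proof}

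We now return to the epidemic model. Define the loop gain
\begin{equation}
\eta=(1+\varepsilon)(1+a_{\max})\,\kappa\bar\chi\beta_{\max}.
\label{eq:eta}
\end{equation}
Hypothesis (H1) gives $\bar\chi\beta_{\max}\le1-a_{\max}$, so
$\eta\le(1+\varepsilon)\kappa<1$. Fix $\vartheta_0<1$ larger than each of
$\eta$, $\lambda$, $1-\mu$ and $1/2$. For $\vartheta\in[\vartheta_0,1)$ put
\[
X_k=\|e\|_{\vartheta,k}^2+\|\phi\|_{\vartheta,k}^2 .
\]

\begin{lemma}[The innovations control the error]
\label{lem:control}
Under (H1) and (H2), for arbitrary $q_j\ge0$ and uniformly in
$\vartheta\in[\vartheta_0,1)$,
\[
X_k\lesssim\|d\|_{\vartheta,k}^2+\|n\|_{\vartheta,k}^2 .
\]
\end{lemma}

\begin{proof}
Let $\cE_k=\|d\|_{1-\mu,k}+\|n\|_{1-\mu,k}$ and $\phi_{-1}=\phi_{-2}=0$. We
first show that
\begin{equation}
|e_k^J|\le\kappa\bar\chi\bigl(|\phi_{k-2}^S|+a_{\max}|\phi_{k-1}^V|\bigr)+O(\cE_k),
\qquad
|e_k|\lesssim|\phi_{k-2}|+|\phi_{k-1}|+\cE_k .
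\label{eq:point}
\end{equation}

\emph{Step 1 (reduction to the last two steps).}
Let $k\ge2$. Take the sequences of Lemma~\ref{lem:smooth}, and write
$\tilde\omega_j=\phi_j-\hat\omega_j$ and $a=a_{k-1}$. Because $\bF_j=A+BG_j$,
the sequence $z$ solves~\eqref{eq:z}. Lemma~\ref{lem:detect}(b)
and~\eqref{eq:pbound} give $z_{k-2}=O(\cE_k)$. Also $p_{k-1}$ and $p_k$ are
$O(\cE_k)$.

It follows that $z_{k-1}=B\tilde\omega_{k-2}+O(\cE_k)$. The $V$-component of
this equation shows that $\tilde\omega_{k-2}^V=O(\cE_k)$. One more step gives
\begin{equation}
e_k=\bF_{k-1}b_S\,\tilde\omega_{k-2}^S+b_S\,\tilde\omega_{k-1}^S
+b_V\,\tilde\omega_{k-1}^V+O(\cE_k).
\label{eq:last}
\end{equation}
By~\eqref{eq:model}, the vector $\bF_{k-1}b_S$ has infectious block
$\kappa\rho$, $V$-component $-a$, and zero $H$- and $F$-components. The
$V$-component of~\eqref{eq:last} therefore yields
\begin{equation}
a\,\tilde\omega_{k-2}^S+\tilde\omega_{k-1}^V=O(\cE_k).
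\label{eq:constraint}
\end{equation}

\emph{Step 2 (the smoothed flows).}
We have $Cb_S=0$ and $Cb_V=-(0,0,1)^\top$. So~\eqref{eq:adjoint} gives
\[
\hat\omega_{k-1}^S=0,\qquad
\hat\omega_{k-1}^V=-\max\{q_{k-1},q_{k-2}\}\,h_k^V,\qquad
\hat\omega_{k-2}^S=-a\,q_{k-2}\,h_k^V .
\]
Hence $\hat\omega_{k-2}^S=at\,\hat\omega_{k-1}^V$ for some $t\in[0,1]$. This
is the reason for the maximum in $\Theta_k$. Substituting
$\hat\omega=\phi-\tilde\omega$ and using~\eqref{eq:constraint}, we obtain
\[
(1+a^2t)\,\tilde\omega_{k-2}^S=\phi_{k-2}^S-at\,\phi_{k-1}^V+O(\cE_k).
\]
Thus $|\tilde\omega_{k-2}^S|\le|\phi_{k-2}^S|+a_{\max}|\phi_{k-1}^V|+O(\cE_k)$.
Equation~\eqref{eq:last} gives
$e_k^J=\kappa\bar\chi\,\tilde\omega_{k-2}^S+O(\cE_k)$, which proves the first
bound in~\eqref{eq:point}. The second follows from~\eqref{eq:last},
\eqref{eq:constraint} and $\tilde\omega_{k-1}^S=\phi_{k-1}^S$.

For $k=0$ we have $e_0=z_0=O(\cE_0)$. For $k=1$ the same reasoning, started
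from $z_0=O(\cE_1)$, gives $e_1=b_S\phi_0^S+O(\cE_1)$.
So~\eqref{eq:point} holds for all $k$.

\emph{Step 3 (absorbing the remainder).}
Take discounted norms in the first bound of~\eqref{eq:point}. By (N1), (N3)
and~\eqref{eq:rem},
\[
\|e^J\|_{\vartheta,k}\le\frac{\eta}{\vartheta}\,\|e^J\|_{\vartheta,k}
+O\bigl(\|d\|_{\vartheta,k}+\|n\|_{\vartheta,k}\bigr).
\]
Since $\eta/\vartheta\le\eta/\vartheta_0<1$, the first term on the right can be
absorbed. Then~\eqref{eq:rem} bounds $\|\phi\|_{\vartheta,k}$, and the second
bound of~\eqref{eq:point} bounds $\|e\|_{\vartheta,k}$.
\end{proof}

\subsubsection*{Steps without an alarm}

\begin{lemma}[Remainder in the absence of an alarm]
\label{lem:quiet}
Under (H1) and (H2), if $\cA_{j+1}\le\tau$, then
\[
|\phi_j|^2\lesssim\|d\|_{\lambda,j+1}^2+\tau\min\{1,\ |e_j|^2/N^2\}.
\]
\end{lemma}

\begin{proof}
Since $\bS_i\succeq\bR$, we have $\|n\|_{\lambda,j}^2\le\cA_j\le\tau/\lambda$.
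Apply Lemma~\ref{lem:smooth} with horizon $j$, and then
Lemma~\ref{lem:detect}(a). This gives
\[
|e_j^H|+|e_j^{\cI}-\rho\,\one^\top e_j^{\cI}|\lesssim\|d\|_{\lambda,j}+\sqrt\tau .
\]
The next hospitalization innovation is
\[
\nu_{j+1}^H=(1-\alpha_H)e_j^H+\gamma_a\one^\top e_j^{\cI}+w_j^H+v_{j+1}^H,
\]
and it is $O(\sqrt\tau)$. Solving for $\one^\top e_j^{\cI}$, we get
$|e_j^J|\lesssim\|d\|_{\lambda,j+1}+\sqrt\tau$. Finally,
$|\phi_j|\lesssim|e_j^J|\min\{1,|e_j|/N\}$ by~\eqref{eq:rem}.
\end{proof}

\subsubsection*{The convergence theorem}

\begin{theorem}[Global exponential boundedness of the error]
\label{thm:main}
Assume (H1) and (H2). Let $\bQ,\bR,\bP_0\succ0$, and let
$\lambda,\varepsilon$ satisfy~\eqref{eq:design}. There are constants
$q^*,\tau_0,\Gamma>0$ and $\vartheta\in(0,1)$, depending only on these data and
on the parameters in (H1) but not on $N$, with the following property.

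Suppose that the filter~\eqref{eq:update}--\eqref{eq:predict}
obeys~\eqref{eq:rule} with $q=q^*$ and some $\tau\ge0$. Put $\tau_+=0$ if
$\tau\le\tau_0N^2$, and $\tau_+=\tau$ otherwise. Then, for every initial
estimate and every $k\ge0$,
\begin{equation}
|\xi_k|^2+|e_k|^2\le\Gamma\Bigl(\vartheta^k|\xi_0|^2
+\sum_{j=0}^k\vartheta^{k-j}\bigl(|w_{j-1}|^2+|v_j|^2\bigr)+\tau_+\Bigr),
\label{eq:pathwise}
\end{equation}
where $w_{-1}=0$. In particular, if $\Ex|w_j|^2\le\sigma_w^2$ and
$\Ex|v_j|^2\le\sigma_v^2$ for all $j$, then
\begin{equation}
\Ex|\xi_k|^2\le\Gamma\Bigl(\vartheta^k\,\Ex|\xi_0|^2
+\frac{\sigma_w^2+\sigma_v^2}{1-\vartheta}+\tau_+\Bigr).
\label{eq:ms}
\end{equation}
\end{theorem}

\begin{proof}
Let~\eqref{eq:rule} hold at a level $q$, and let
$\vartheta\in[\vartheta_0,1)$. If $j$ belongs to the set $\mathcal U$ of
Lemma~\ref{lem:energy}, then $q_j<q$, and so $\cA_{j+1}\le\tau$. Note that
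$X_{k-1}\le2X_k$ by (N1). Lemma~\ref{lem:quiet} and (N3) therefore give
\[
\sum_{j\in\mathcal U,\ j<k}\vartheta^{k-1-j}|\phi_j|^2
\lesssim\|d\|_{\vartheta,k}^2
+\tau\min\Bigl\{\frac1{1-\vartheta},\ \frac{X_k}{N^2}\Bigr\}.
\]
Insert this in Lemma~\ref{lem:energy}, and insert the result in
Lemma~\ref{lem:control}. We obtain a constant $\Gamma_1$, independent of $q$,
$\tau$ and $\vartheta$, such that
\begin{equation}
X_k\le\Gamma_1\Bigl[\|d\|_{\vartheta,k}^2
+\Bigl(1-\vartheta+\frac1q\Bigr)X_k
+\tau\min\Bigl\{\frac1{1-\vartheta},\ \frac{X_k}{N^2}\Bigr\}\Bigr].
\label{eq:loop}
\end{equation}
Choose
\[
q^*=4\Gamma_1,\qquad \tau_0=\frac1{4\Gamma_1},\qquad
\vartheta=\max\Bigl\{\vartheta_0,\ 1-\frac1{4\Gamma_1}\Bigr\}.
\]
The middle term of~\eqref{eq:loop} then contributes at most $X_k/2$. As $X_k$
is a finite sum, it follows that
$X_k\le2\Gamma_1\bigl(\|d\|_{\vartheta,k}^2+\tau/(1-\vartheta)\bigr)$. If
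$\tau\le\tau_0N^2$, the last term contributes at most $X_k/4$, and then
$X_k\le4\Gamma_1\|d\|_{\vartheta,k}^2$.

We have $|e_k|^2\le X_k$, and~\eqref{eq:error} gives
$|\xi_k|^2\lesssim X_k+|d_k|^2$. This proves~\eqref{eq:pathwise}. Taking
expectations gives~\eqref{eq:ms}.
\end{proof}

From now on $\vartheta$ has the value chosen in this proof.

\begin{corollary}[The unmodified filter]
\label{cor:local}
In Theorem~\ref{thm:main}, let $0<\tau\le\tau_0N^2$, and take $q_k=0$ whenever
$\cA_{k+1}\le\tau$. There is a constant $\Gamma'$ such that the step
$k\to k+1$ is the unmodified EKF step whenever
$\|d\|_{\vartheta,k+1}^2\le\tau/\Gamma'$. Consequently there is
$\epsilon_0>0$, independent of $N$, such that under (H1) and (H2) the
unmodified EKF satisfies~\eqref{eq:pathwise} with $\tau_+=0$ whenever
$\sup_j|d_j|\le\epsilon_0N$.
\end{corollary}

\begin{proof}
Use $\nu_j=C\xi_j+v_j$, the bound~\eqref{eq:pathwise} and (N3). They show that
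$\cA_k$, $\cA_{k+1}$ and $|e_k|^2$ are all $O(\|d\|_{\vartheta,k+1}^2)$. For
$\Gamma'$ large, the first two are then at most $\tau$, so $\Theta_k=0$. Also
$|e_k|$ and $|e_k^J|$ are at most $\varepsilon N$, so the estimate lies in the
box. For the last statement take $\tau=\tau_0N^2$ and
$\epsilon_0^2=(1-\vartheta)\tau_0/\Gamma'$. The two filters then coincide at
every step.
\end{proof}

In the noise-free case, the filter of Corollary~\ref{cor:local} thus converges
exponentially from every initial estimate, and both modifications stop acting
after finitely many steps.

\begin{remark}[The level $q^*$ need not be known]
\label{rem:unknown}
Fix a sequence $\underline q_k\to\infty$, and require only
$q_k\ge\underline q_k$ at alarms. Then~\eqref{eq:pathwise} still holds, with
$\Gamma$ depending also on this sequence. To see this, choose $k_0$ with
$\underline q_k\ge q^*$ for $k\ge k_0$. Lemmas~\ref{lem:energy}
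and~\ref{lem:control} give $X_j\lesssim\|d\|_{\vartheta,j}^2+X_{j-1}$ for any
inflation. By induction, $X_j\le\Gamma(k_0)\|d\|_{\vartheta,j}^2$ for $j<k_0$.
The terms $\vartheta^{k-1-j}|\phi_j|^2$ with $j<k_0$ therefore add only a
multiple of $\|d\|_{\vartheta,k}^2$ to~\eqref{eq:loop}.
\end{remark}

\begin{remark}[Order of the steady-state bound]
Multiplying $\bQ,\bR,\bP_0,q^*$ by $s^2$ amounts to changing the unit of
population. The bounds then hold with the same $\Gamma$ and $\vartheta$, and
with $\tau$ replaced by $s^2\tau$ in the definition of $\tau_+$. If the noise
scales with $s$, the steady-state term of~\eqref{eq:ms} is therefore $O(s^2)$
for every fixed threshold. This order is optimal: if $w_k$ has mean zero given
the past, every predictor satisfies $\Ex|\xi_{k+1}|^2\ge\Ex|w_k|^2$.
\end{remark}

\subsection{Extension to Strongly Detectable Systems}

Consider now, in arbitrary dimensions, the system
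\[
x_{k+1}=Ax_k+b_k+Bg_k(x_k)+w_k,\qquad y_k=Cx_k+v_k,
\]
with $b_k$ known. The filter replaces $g_k$ by its linearization at the
estimate, or at a clipped estimate. Let $G_k$ be the Jacobian used, let
$\bF_k=A+BG_k$, and let $\phi_k$ be the remainder at the true state, so
that~\eqref{eq:error} holds. We assume the following, with deterministic
constants.

\begin{enumerate}
\item[(G1)] There are an integer $D\ge1$, a number $\lambda_0\in(0,1)$ and a
constant $\Gamma_0$ such that every solution of~\eqref{eq:z} with $k\ge D$
satisfies $|z_{k-D}|\le\Gamma_0\|p\|_{\lambda_0,k}$.
\item[(G2)] $\|G_k\|\le\bar G$ and $|\phi_k|\le|Le_k|$ for a fixed matrix $L$.
\item[(G3)] There is $\eta\in[0,1)$ with the following property. If
$z_{j+1}=\bF_jz_j+B\omega_j$ starts from zero at time $\max\{k-D,0\}$, and
$Cz_j=0$ through time $k$, then
$|Lz_k|^2\le\eta^2D^{-1}\sum_j|\omega_j|^2$.
\end{enumerate}

Condition (G1) is the error bound of a delayed unknown-input observer. Such an
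observer exists when $(A,B,C)$ is strongly detectable, that is, when
$\left[\begin{smallmatrix}s\Id-A&-B\\C&0\end{smallmatrix}\right]$ has full
column rank for all complex $s$ with $|s|\ge1$ \cite{hautus,sundaram}.
Condition (G3) restricts only those inputs that the outputs have not yet
revealed.

\begin{theorem}[Constant inflation]
\label{thm:general}
Assume (G1)--(G3), and let $\bQ,\bR,\bP_0\succ0$. There are $q^*,\Gamma>0$ and
$\vartheta\in(0,1)$ such that, for every constant $q\ge q^*$, the filter with
process covariance $\bQ+qBB^\top$ satisfies~\eqref{eq:pathwise}
and~\eqref{eq:ms} with $\tau_+=0$, from every initial estimate.
\end{theorem}

\begin{proof}
Implied constants now depend on $A,B,C,\bQ,\bR,\bP_0$ and the constants in
(G1)--(G3). Let $\cE_k=\|d\|_{\lambda_0,k}+\|n\|_{\lambda_0,k}$ and
$k_-=\max\{k-D,0\}$. Take the sequences of Lemma~\ref{lem:smooth}. By (G1),
\eqref{eq:p} and~\eqref{eq:pbound}, $z_{k_-}=O(\cE_k)$.

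Stack $\phi_j$, $\hat\omega_j$ and $\tilde\omega_j=\phi_j-\hat\omega_j$ over
$k_-\le j<k$, and call the results $\boldsymbol\phi$,
$\hat{\boldsymbol\omega}$ and $\tilde{\boldsymbol\omega}$. For the linear
system in (G3), let $\cT_k$ and $\mathcal R_k$ map the stacked inputs to the
stacked outputs and to the final state. Then~\eqref{eq:zs}
and~\eqref{eq:pbound} give
\[
\cT_k\tilde{\boldsymbol\omega}=O(\cE_k),\qquad
e_k=\mathcal R_k\tilde{\boldsymbol\omega}+O(\cE_k).
\]
The substitution $\omega_j\mapsto\omega_j+G_jz_j$ defines a map
$\mathcal M_k$ such that $\mathcal M_k$ and $\mathcal M_k^{-1}$ are uniformly
bounded. We have $\cT_k=\cT\mathcal M_k$, where $\cT$ is the input-output
matrix of $(A,B,C)$ for the same window length. Only finitely many lengths
occur. Hence
\[
\operatorname{dist}(\tilde{\boldsymbol\omega},\ker\cT_k)
\lesssim\operatorname{dist}(\mathcal M_k\tilde{\boldsymbol\omega},\ker\cT)
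\lesssim|\cT_k\tilde{\boldsymbol\omega}|\lesssim\cE_k .
\]
Let $\Pi_k$ be the orthogonal projection onto $\ker\cT_k$. Since
$\Theta_j=q\,\Id$, equation~\eqref{eq:adjoint} places
$\hat{\boldsymbol\omega}$ in the range of $\cT_k^\top$. So
$\Pi_k\hat{\boldsymbol\omega}=0$, and
\[
e_k=\mathcal R_k\Pi_k\boldsymbol\phi+O(\cE_k).
\]
By (G3), $|Le_k|\le\eta D^{-1/2}|\boldsymbol\phi|+O(\cE_k)$. Taking discounted
norms and using (G2) gives
\[
\|Le\|_{\vartheta,k}\le\eta\,\vartheta^{-D/2}\|Le\|_{\vartheta,k}
+O\bigl(\|d\|_{\vartheta,k}+\|n\|_{\vartheta,k}\bigr),
\]
uniformly for $\vartheta$ close enough to $1$. Absorbing the first term, we
obtain the conclusion of Lemma~\ref{lem:control}. In Lemma~\ref{lem:energy} the
set $\mathcal U$ is empty. Hence~\eqref{eq:loop} holds with $\tau=0$, and the
proof ends as before.
\end{proof}

\begin{remark}[Nonlinearities with bounded derivative]
Let $g_k(x)=\tilde g_k(L_0x)$, where $\tilde g_k$ is $C^1$ with derivative
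bounded by $\bar g$. Then the EKF without clipping satisfies (G2) with
$L=2\bar gL_0$. No bound on the state is needed, so Gaussian process noise is
allowed. If $CB$ is injective, only the zero input gives zero output, and (G3)
holds with $\eta=0$ however large $\bar g$ is.
\end{remark}

%%=============================================================
\section{Results for the Calibrated Model}
\label{sec:results}
%%=============================================================

\subsection{Verification of the Hypotheses}

The daily rates in~\cite{source} include $\kappa=\gamma_a=0.2$,
$\mu=3.535\times10^{-5}$, $m=0.005$, $\psi=0.002$ and $\delta_w=0.001$. They
give $(\alpha_1,\alpha_2,\alpha_P,\alpha_H)\approx(0.360,0.355,0.305,0.113)$.
Further, $\sigma=0.8$, $\chi=(1,1.5,1.5)^\top$ and
$\rho=(0.58,0.419,0.001)^\top$. The calibrated inputs~\cite{companion} lie
below $\beta_{\max}=0.5$ and $a_{\max}=0.01$.

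The largest outflow fraction in (H1) is then less than $0.77$. Since
$(1-\underline\alpha)^2<0.49$, the values $\lambda=1/2$ and $\varepsilon=1$
satisfy~\eqref{eq:design}, and they give $\eta<0.25$. The alarm statistic thus
needs a memory of only a few days.

The reference trajectory of~\cite{source} is a sampled solution of the
differential equation that starts in $\mathcal X$. It satisfies (H2), with
$w_k$ equal to the Euler defect. Theorem~\ref{thm:main} therefore covers that
trajectory, with Gaussian measurement noise and the nominal covariances used
there.

\subsection{Two Obstructions}

\begin{proposition}[Inflation cannot be omitted]
\label{prop:ghost}
Take the calibrated rates, with $\Lambda=\mu N$ as in~\cite{companion} and
$a_k=0$. Let the plant rest at the disease-free state $N\ue_S$, without noise.
There are a constant $\beta\in(0,0.5)$, diagonal $\bQ,\bR\succ0$, a matrix
$\bP_0\succ0$ and an initial estimate in $\mathcal X$ such that the filter with
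$q_k\equiv0$ converges to a state with $\hat E>0$. Clipping never acts along
this run.
\end{proposition}

\begin{proposition}[Feasibility cannot be omitted]
\label{prop:gauss}
Take the calibrated rates, a deterministic initial state, and deterministic
inputs with $\beta_k\ge\beta_{\min}>0$. In~\eqref{eq:plant}, let the $w_k$ be
independent $\mathcal N(0,\bQ)$ vectors, independent of the measurement noise,
with $\bQ\succ0$ diagonal. Then every predictor $\hat x_{k+1|k}$ that is a
measurable function of $y_0,\dots,y_k$ satisfies
$\Ex|x_{k+1}-\hat x_{k+1|k}|^2\to\infty$.
\end{proposition}

The proofs are in \ref{app:ghost} and \ref{app:gauss}.
Proposition~\ref{prop:gauss} holds however small $\bQ$ is. So the
bound~\eqref{eq:old} cannot hold for all $k$ under the Gaussian noise model in
which~\cite[Theorem~2]{source} is stated, as long as the transmission rate
stays bounded away from zero. The proof in~\cite{source} uses that the state
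remains feasible, and (H2) makes this assumption explicit. The mechanism is
related to the divergence of moments of Euler schemes with superlinear
coefficients~\cite{hjk}.

%%=============================================================
\section{Conclusion}
%%=============================================================

On feasible trajectories of the positivity-preserving Euler model, clipping and
sufficient inflation give the nine-compartment EKF a global exponential error
bound for every nominal tuning. The proof needs no observability Gramian, no
upper Riccati bound and no invertibility of the Jacobian. Because the bound is
pathwise and uniform over admissible inputs, it also holds under correlated
reporting noise and when a controller chooses the inputs from the estimates.

\subsection*{Limitations and Directions for Future Work}

The constants can be traced through the proof, but we have not evaluated them,
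and we expect them to be conservative. Remark~\ref{rem:unknown} allows the
filter to be run without knowing $q^*$.

The uniform rate is necessarily slow. If $a_k=0$, two disease-free trajectories
that differ only in $S_0$ have the same outputs, and their distance decays like
$(1-\mu)^k$. No estimator can therefore satisfy~\eqref{eq:pathwise} for all
inputs with $\tau_+=0$ and $\vartheta<(1-\mu)^2$. Faster rates under sustained
vaccination remain to be studied.

Finally, Proposition~\ref{prop:ghost} uses a specially chosen tuning. It does
not decide whether the unmodified filter converges globally for the particular
covariances of~\cite{source}.

\appendix

\section{Proof of Proposition~\ref{prop:ghost} (A Spurious Equilibrium)}
\label{app:ghost}

\begin{proof}
\emph{Step 1 (an endemic equilibrium).}
Consider the eight living compartments. Let
\[
G(s)=\frac{\kappa\,\chi^\top(s\Id-M)^{-1}\rho}{s-1+\kappa+\mu}
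\]
be the transfer function from the incidence to $J$, and let $\Psi(s)$ be the
transfer function from the incidence to $\delta_wR$. Both have nonnegative
impulse responses, so $G'(1)<0$. The calibrated rates give $G(1)\approx3.42$.
Summing the equations for $E,\cI,H,R$ at steady state shows that $\Psi(1)<1$,
because $\mu>0$.

For each $\Phi>0$, put
\[
V=0,\qquad S=\frac{\mu N}{\mu+(1-\Psi(1))\Phi},\qquad
\beta=\frac{N}{G(1)\,S}.
\]
These values define an equilibrium with force of infection $\Phi$, with $E>0$,
and with at most $N$ living individuals. As $\Phi\to0$, it tends to the
disease-free state, and $\beta\to1/G(1)<0.5$.

\emph{Step 2 (stability for small $\Phi$).}
At $\Phi=0$ the Jacobian is block triangular. Its $(E,\cI)$ block is
nonnegative and irreducible with positive diagonal, and it has a positive fixed
vector because $\beta G(1)=1$. By the Perron--Frobenius theorem, $1$ is a simple
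eigenvalue of this block, and its other eigenvalues lie in the open unit disc.
The eigenvalues belonging to $S,V,H,R$ lie in $(0,1)$.

For $\Phi\ge0$, linearizing the incidence shows that every root near $1$ of
\[
1-\frac{G(s)}{G(1)}+\Phi\,\frac{1-\Psi(s)}{s-1+\mu}=0
\]
is an eigenvalue. The implicit function theorem gives a real root $s(\Phi)$
with $s(0)=1$ and
\[
s'(0)=\frac{G(1)\,(1-\Psi(1))}{\mu\,G'(1)}<0 .
\]
For small $\Phi>0$, all eight eigenvalues therefore lie in the open unit disc,
and $\beta<0.5$. Fix such a $\Phi$.

\emph{Step 3 (a fixed point of the filter).}
The measurements are identically zero. Take $\bR=\Id$ and
$\bQ=\operatorname{diag}(t,\dots,t,1)$, where the last entry belongs to $F$.
Consider the map that sends $(\hat x_{k|k-1},\bP_{k|k-1})$ to
$(\hat x_{k+1|k},\bP_{k+1|k})$.

First let $t=0$. Let $\bP^\circ=\varpi\,\ue_F\ue_F^\top$, where $\varpi>0$
solves $\varpi=\varpi/(1+\varpi)+1$. The associated gain $\bK$ corrects only
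$\hat F$. Every Jacobian satisfies $\bF\ue_F=\ue_F$, so $\bP^\circ$ is mapped
to itself for every estimate. Place the living compartments at the equilibrium
of Step~2. Then $\hat F^+=\hat F/(1+\varpi)+\mathrm{const}$ with a positive
constant. This yields a fixed point $(x^\circ,\bP^\circ)$ with
$x^\circ\in\mathcal X$.

Near this point clipping is inactive, and the map is smooth in
$(\hat x,\bP,t)$. Its derivative in $(\hat x,\bP)$ at the fixed point is block
triangular, because the image of $\bP^\circ$ does not depend on the estimate.
The diagonal blocks are $\mathbf T=\bF(\Id-\bK C)$ and
$\Delta\mapsto\mathbf T\Delta\mathbf T^\top$. The eigenvalues of $\mathbf T$
are those of Step~2 together with $1/(1+\varpi)$. So the derivative has
spectral radius less than $1$.

In a suitable norm, the map is therefore a contraction of a small closed ball
about $(x^\circ,\bP^\circ)$ into itself, for all sufficiently small $t\ge0$.
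Choose the ball so that $\hat E>0$ and clipping is inactive on it. Fix a small
$t>0$, and start from $x^\circ$ with a positive-definite $\bP_0$ close to
$\bP^\circ$. The filter then converges to the fixed point in the ball.
\end{proof}

\section{Proof of Proposition~\ref{prop:gauss} (Gaussian Process Noise)}
\label{app:gauss}

\begin{proof}
\emph{Step 1 (reduction to the second moment of $S_k$).}
The $I_1$-component of $w_{k-1}$ does not affect $y_0,\dots,y_k$ or
$S_k,V_k,R_k$. It enters $S_{k+1}$ linearly, with coefficient $-\beta_kS_k/N$.
Conditioning on all other noise variables gives
\begin{equation}
\Ex|x_{k+1}-\hat x_{k+1|k}|^2\ge
\frac{\beta_{\min}^2\,\bQ_{I_1I_1}}{N^2}\,\Ex S_k^2 .
\label{eq:lower}
\end{equation}

\emph{Step 2 (growth of degrees).}
Write $w_0=t(\ue_S+\ue_{I_1})+w_0'$, where $t\sim\mathcal N(0,\varsigma^2)$
with $\varsigma>0$ is independent of $w_0'$. This is possible because
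$\bQ\succ0$. Fix all noise variables other than $t$. Each coordinate of $x_k$
is then a polynomial in $t$. Let $f_0=f_1=1$ and $f_{k+1}=f_k+f_{k-1}$. We
claim that, for $k\ge2$:
\begin{itemize}
\item $S_k$ and $E_k$ have degree $f_k$, with opposite leading coefficients
$L_k$ and $-L_k$;
\item $J_k$ has degree $f_{k-1}$, and no entry of $\cI_k$ has larger degree;
\item $V_k$, $H_k$ and $R_k$ have degree less than $f_k$.
\end{itemize}
For $k=2$ this follows from~\eqref{eq:model}, with $L_2=-\beta_1/N$ and with
$1-\alpha_1+c_2m>0$ as the leading coefficient of $J_2$. In the induction step,
$\mp\beta_kS_kJ_k/N$ is the only term of degree $f_{k+1}$ in $S_{k+1}$ and
$E_{k+1}$. Likewise $\kappa\rho E_k$ is the only term of degree $f_k$ in
$\cI_{k+1}$. All terms of $V_{k+1}$, $H_{k+1}$ and $R_{k+1}$ have degree less
than $f_{k+1}$. This proves the claim.

The coefficients $L_k$ are deterministic and nonzero. For $k\ge3$ they satisfy
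$|L_{k+1}|\ge b\,|L_kL_{k-1}|$, where $b=\beta_{\min}\kappa\bar\chi/N$. Choose
$r>0$ such that $b|L_k|\ge r^{f_k}$ for $k=2,3$. By induction, this inequality
holds for all $k\ge2$.

\emph{Step 3 (Gaussian moments).}
A polynomial in $t$ of degree $f$ with leading coefficient $L$ has second
moment at least $L^2\varsigma^{2f}f!$. This is the contribution of the top term
of its Hermite expansion. Hence
\[
\Ex S_k^2\ge b^{-2}(r\varsigma)^{2f_k}\,f_k!\longrightarrow\infty,
\]
and~\eqref{eq:lower} completes the proof.
\end{proof}

\end{document}
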